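# Judging from the whole sample: how far wait-and-judge certificates can be improved

Claude

*Autonomous unpublished manuscript*

**Abstract** Wait-and-judge bounds certify the violation of a scenario solution from its number of support constraints, and no universally valid bound of this kind can go below a Beta quantile. We let the certificate inspect the whole sample of $N$ scenarios, while still requiring confidence $1-\beta$ under every non-degenerate distribution. A new finite-sample inequality gives explicit certificates for programs with one linear inequality per scenario and for the coordinatewise-maximum program in dimension $d$. For the latter, under tail-independent distributions and as $N\to\infty$, we prove by matching upper and lower bounds that $N$ times the best certificate is
$$\min_{0<\theta\le1}\ \frac{d\,\mathrm{Li}_2(\theta)+\ln(1/\beta)}{\theta}$$
up to a term of order $\sqrt d$, where $\mathrm{Li}_2$ is the dilogarithm. One distribution-free certificate attains this value at all nonsingular Gaussian distributions. When $1\ll\ln(1/\beta)\ll d$, its margin is that of the Beta quantile divided by $\sqrt2$. A second lower bound shows that no first-order gain is possible for the smallest ball around polynomially many standard Gaussian points in high dimension.

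**Keywords** Scenario approach · Distribution-free certificates · Tolerance regions · Lower bounds

**Mathematics Subject Classification** 90C15 · 90C25 · 62G15

## 1 Introduction

Let $\delta^{(1)},\dots,\delta^{(N)}$ be independent scenarios drawn from an unknown probability $P$ on a space $\Delta$. With convex sets $\mathcal X,\mathcal X_\delta\subseteq\mathbb R^d$ and $N>d$, they define the program
$$\min_{x\in\mathcal X}\ c^Tx\qquad\text{subject to: }\ x\in\mathcal X_{\delta^{(i)}},\quad i=1,\dots,N. \tag{1}$$
Its solution is denoted by $x_N^*$. A user who adopts $x_N^*$ needs to know how often it will fail on new scenarios.

**Definition 1** (*Violation and support set*) The violation of $x$ is $V_P(x)=P\{\delta:x\notin\mathcal X_\delta\}$. The support set $S$ consists of the indexes $i$ such that deleting constraint $i$ from (1) alters the solution. We write $s_N^*=|S|$.

Throughout, $\beta\in(0,1)$ is a confidence parameter, $L=\ln(1/\beta)$, and $\Phi$ is the standard normal distribution function. All maps are assumed measurable.

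### 1.1 The limit on counting support constraints

In [7], Campi and Garatti constructed functions $\epsilon(k)$ such that $V_P(x_N^*)\le\epsilon(s_N^*)$ with confidence $1-\beta$ for all non-degenerate problems. They also identified a limit, which they called insurmountable. A problem that always has $k$ support constraints has a Beta-distributed violation [6]. Hence any valid function satisfies $\epsilon(k)\ge\bar\epsilon(k)$, where
$$\sum_{i=0}^{k-1}\binom Ni\bar\epsilon(k)^i\,(1-\bar\epsilon(k))^{N-i}=\beta. \tag{2}$$

The theory has since been extended to two-sided bounds, compression schemes and degenerate problems [8,12,13], and its tightness is well understood. Paccagnan and Tirlea [18] proved that the upper bound of [8] is attained. Garatti and Campi [14] obtained the optimal uniform rate in $N$. Calafiore [4] found the exact worst-case failure probability of every nondecreasing $\epsilon(k)$ over programs of unrestricted dimension, and in [3] he described the law of the violation given $s_N^*$.

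These results concern bounds that see the sample through a count. They leave open whether $\bar\epsilon(k)$ also limits what can be certified from the sample itself.

### 1.2 The whole-sample perspective of this paper

We keep the program, its solution and the distribution-free requirement of [7], and we use no validation data. The only change is that the bound may be any function $U$ of the $N$ scenarios. There are three findings.

First, the limit (2) can be crossed. The tool is Theorem 1, which relates the violation of $x_N^*$ to the number of candidate solutions that violate *all* the other constraints of a list. It gives bounds that are valid for every $N>d$ and every non-degenerate $P$.

Second, for the program that takes the largest observed value in each coordinate, Theorem 2 determines how far one can go. It applies to tail-independent distributions as $N\to\infty$, and its lower bound covers every valid $U$. For $1\ll L\ll d$, the margin over $d/N$ can be divided by $\sqrt2$ and by no more.

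Third, the gain depends on the problem. Theorem 3 gives a lower bound in terms of the overlap between the constraints violated by two independently computed solutions. For the Gaussian hyper-sphere example of [7, Sect. 2], with growing dimension and polynomial sample size, the overlap is asymptotically complete and the whole sample brings no first-order gain.

Several ingredients come from elsewhere. The decomposition over support sets is that of [7]. Counting bases by the number of constraints they violate goes back to Clarkson [9], and paying for a description of the support set is the principle of sample compression [11]. Tuning a variable of mean at most one to a chosen distribution is the method of e-values [15]. The use of a working model that affects sharpness but not validity is familiar from, e.g., [1], and we handle unknown parameters by the device of Berger and Boos [2]. The related task of estimating probabilities of data-dependent events is studied in [10].

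### 1.3 Structure of the paper

Section 2 previews the results numerically. Section 3 states the main inequality, and Sect. 4 derives the certificates and their optimality. The proofs are in Sect. 5. Section 6 gives the lower bound for generic problems, which is proved in Sect. 7. Section 8 contains final comments.

## 2 A preview example

A planner observes $N$ vectors of demands for $d$ resources and buys the least capacity that covers them all:
$$\min_{x\in[0,\infty)^d}\ \sum_{j=1}^dx_j\qquad\text{subject to: }\ x_j\ge\delta^{(i)}_j,\quad j=1,\dots,d,\quad i=1,\dots,N. \tag{3}$$
Suppose that the demands happen to be Gaussian with a nonsingular covariance matrix, but that the planner wants a guarantee which does not rely on this.

As $N\to\infty$, we have $s_N^*=d$ with probability tending to one, and $NV_P(x_N^*)$ tends in law to a Gamma$(d)$ variable. Let $\bar u(d,\beta)=\lim_N N\bar\epsilon(d)$ be its upper $\beta$-quantile. No bound of the form $\epsilon(s_N^*)$ can asymptotically improve on $\bar u/N$, even if $P$ is known. For the bound $U$ of Theorem 2, $NU$ has a limit law whose mean $u^*(d,\beta)$ is shown below for $\beta=10^{-6}$.

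| $d$ | 3 | 10 | 28 | 100 | 1000 |
|---|---|---|---|---|---|
| $\bar u(d,\beta)$, the limit (2) | 19.1 | 32.7 | 60.7 | 154.9 | 1157.6 |
| $u^*(d,\beta)$, whole sample | 18.7 | 29.7 | 54.9 | 143.9 | 1123.9 |

Three comments help to read the table.

(i) The violation does exceed $\bar u/N$ with probability close to $\beta$. There is no contradiction, because $U$ is random and is large on the samples where the violation is large.

(ii) Gaussianity affects only the size of $U$. The confidence $1-\beta$ holds, in particular, for all distributions with continuous marginals, whatever the dependence among the coordinates.

(iii) Program (3) constructs a one-sided tolerance rectangle, an object certified by Beta quantiles since Wald [21]. Its certificates also apply to any program with constraints $g_j(x)\ge\delta_j$, $j=1,\dots,d$, because every feasible point of such a program has violation at most that of the solution of (3).

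## 3 Main result

We work under the two assumptions of [7]. For an index set $I$, let $\delta_I$ be the corresponding list of scenarios and $x_I$ the solution with only these constraints.

**Assumption 1** (*Existence and uniqueness*) Each finite list of constraints, including the empty one, gives a solution. It is made unique by minimizing a fixed succession of convex tie-break functions.

**Assumption 2** (*Non-degeneracy*) For each sample size, the support constraints alone almost surely give the same solution as the full sample.

The elements $c,\mathcal X,\{\mathcal X_\delta\}$ are known and satisfy Assumption 1. Let $\mathcal P$ be the class of all $P$ that satisfy Assumption 2. If $P\in\mathcal P$ and $Q\ll P$, then $Q\in\mathcal P$.

**Definition 2** (*Certificate*) A $\beta$-certificate is a function $U:\Delta^N\to[0,1]$ such that
$$P^N\{V_P(x_N^*)>U\}\le\beta\qquad\text{for every }P\in\mathcal P.$$

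Call a list of scenarios a *basis* if all its constraints are of support for the program formed by that list alone. Fix $1\le k<N$ and a permutation-invariant family $\mathcal B\subseteq\Delta^k$ of bases.

**Definition 3** (*Reversed basis*) A set $I\subseteq J$ is a reversed basis of the list $\delta_J$ if $\delta_I\in\mathcal B$ and $x_I$ violates every constraint with index in $J\setminus I$.

Before sampling, the user chooses $\theta\in(0,1]$ and a function $y:\Delta\to[0,1]$. One may think of $y(\delta)/\theta$ as a forecast of the probability that $\delta$, if sampled, will be of support. With $y_i=y(\delta^{(i)})$ and $0^0=1$, define the observable quantity
$$G=\mathbf 1\{\delta_S\in\mathcal B\}\ \prod_{i\in S}y_i^\theta(1-y_i)^{1-\theta}\ \prod_{i\notin S}(1-y_i). \tag{4}$$

**Theorem 1** *Let $P\in\mathcal P$ and $Y=\int y\,dP$. Given the sample, mark each scenario $i$ independently with probability $y_i$. Let $R$ be the expected number of reversed bases of the list of marked scenarios. Then*
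$$\mathbb E\left[\frac{G}{(1-V_P(x_N^*))^{\theta(N-k)}}\right]\le(1-Y)^{(1-\theta)(N-k)}\,R^\theta, \tag{5}$$
*where the ratio is taken to be $0$ when $G=0$.*

*Proof* See Sect. 5.1. □

Suppose that the right-hand side of (5) is at most $C$ for all $P\in\mathcal P$. By Markov's inequality, with confidence $1-\beta$,
$$V_P(x_N^*)\le1-(\beta G/C)^{1/(\theta(N-k))}. \tag{6}$$
Thus a deterministic bound on the number of reversed bases produces a certificate.

## 4 Consequences and optimality of Theorem 1

### 4.1 One linear inequality per scenario

**Corollary 1** *Let $\mathcal X_\delta=\{x:a(\delta)^Tx\le b(\delta)\}$. Let $\mathcal B$ consist of the bases of size $d$ for which $-c$ is a combination, with strictly positive coefficients, of the $d$ vectors $a(\delta)$. Take $\theta=1$ and any $y$ in (4). Then $U=1-(\beta G)^{1/(N-d)}$ is a $\beta$-certificate.*

*Proof* See Sect. 5.2. □

When $\delta_S\in\mathcal B$, this certificate satisfies
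$$(N-d)\,U\le L+\sum_{i\in S}\ln\frac1{y_i}+\sum_{i\notin S}\ln\frac1{1-y_i}. \tag{7}$$
The two sums are the logarithmic loss incurred in forecasting the support set, and they do not depend on $\beta$. By comparison, for fixed $d$ and $\beta\to0$,
$$\bar u(d,\beta)=L+(d-1)\ln L+O(1). \tag{8}$$
A forecast with bounded loss therefore removes the term $(d-1)\ln L$.

**Example 1** (*Linear envelope*) Minimize $x_0$ over $x_0\ge0$ and $v\in[-1,1]^{d-1}$, subject to $x_0+v^Tw^{(i)}\ge\xi^{(i)}$. Take $y(w,\xi)=\frac12\exp(-N(1-\Phi(\xi)))$. Suppose that $w$ is uniform on $[-1,1]^{d-1}$ and that $\xi$ is an independent standard normal variable. Then, as $N\to\infty$, the probability that $\delta_S\in\mathcal B$ tends to one and the sums in (7) are bounded in probability. This is verified in Sect. 5.2.

### 4.2 The best certificate for the coordinatewise maximum

For thresholds $t_1,\dots,t_d\ge0$, define the disjoint cells
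$$C_j=\{\delta:\ \delta_j>t_j\ \text{ and }\ \delta_l\le t_l\text{ for all }l\ne j\}.$$

**Corollary 2** *For program (3), let $\mathcal B$ consist of the lists with exactly one point in each cell and no other points. Let $0<\theta<1$, and let $y$ vanish outside the cells. Put*
$$\kappa=\max_{0\le w\le1}w^{(1-\theta)(1-d/N)}(1-w)^\theta.$$
*Then $U=1-(\beta G/\kappa^d)^{1/(\theta(N-d))}$ is a $\beta$-certificate.*

*Proof* See Sect. 5.3. □

Call $P$ *tail-independent* if its marginal distribution functions $F_j$ are continuous, $F_j(0)<1$, and
$$P\{F_j(\delta_j)>1-v,\ F_l(\delta_l)>1-v\}=o(v)\quad\text{as }v\to0,\qquad j\ne l.$$
Such a $P$ belongs to $\mathcal P$, because ties have probability zero. With $\mathrm{Li}_2(\theta)=\sum_{i\ge1}\theta^i/i^2$, define
$$u^*(d,\beta)=\min_{0<\theta\le1}\frac{d\,\mathrm{Li}_2(\theta)+L}{\theta}. \tag{9}$$

**Theorem 2** *Consider program (3) with $d$ and $\beta$ fixed and $N\to\infty$. Let $P$ be tail-independent.*

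*(a) There are $\beta$-certificates $U_N$, tuned to $P$, such that under $P$ the variable $NU_N$ converges in law to a variable with mean $u^*(d,\beta)$ and standard deviation at most $4\sqrt d$.*

*(b) Every sequence of $\beta$-certificates $U_N$ satisfies, for all $r>0$,*
$$\limsup_{N\to\infty}P^N\big\{NU_N<u^*(d,\beta)-r\sqrt d\big\}\le\beta+\frac{100}{r^2}.$$

*(c) A single sequence of $\beta$-certificates has the convergence property in (a) under every Gaussian distribution with nonsingular covariance matrix.*

*Proof* See Sect. 5.4. □

The constants are absolute, and $\sqrt d$ is the standard deviation of the limit law of $NV_P(x_N^*)$ itself. Two regimes show the size of the gain.

If $L\to\infty$ and $L/d\to0$, the expansion $\mathrm{Li}_2(\theta)=\theta+\theta^2/4+O(\theta^3)$ and the moderate deviations of the Gamma law give
$$u^*-d\sim\sqrt{dL},\qquad\bar u-d\sim\sqrt{2dL}.$$
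Terms of order $\sqrt d$ are negligible here, so the optimal factor of improvement on the margin is exactly $\sqrt2$.

If $d\ge2$ is fixed and $\beta\to0$, taking $\theta=1$ in (9) gives $u^*\le L+\pi^2d/6$, to be compared with (8).

In both regimes, with $N\to\infty$ taken first, the certificates in (a) and (c) are below $\bar\epsilon(d)$ with probability tending to one.

## 5 Proofs of the results in Sects. 3 and 4

### 5.1 Proof of Theorem 1

We use the following fact from [7, Sect. 5.1.1], applied to each of the finitely many sublists of the sample.

> **(F)** Almost surely, for all $I\subseteq J\subseteq\{1,\dots,N\}$, the set $I$ is the support set of $\delta_J$ if and only if $\delta_I$ is a basis and $x_I$ satisfies all the constraints in $J\setminus I$.

Put $n=N-k$. For $B\in\mathcal B$ with solution $x_B$, define
$$m_0=\int_{\{x_B\in\mathcal X_\delta\}}(1-y)\,dP,\qquad m_1=\int_{\{x_B\in\mathcal X_\delta\}}y\,dP,\qquad m_2=\int_{\{x_B\notin\mathcal X_\delta\}}(1-y)\,dP.$$
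These are the probabilities that a new scenario is, respectively, satisfied and unmarked, satisfied and marked, and violated and unmarked. In particular,
$$m_0+m_1=1-V_P(x_B),\qquad m_0+m_2=1-Y.$$

A basis with $V_P(x_B)=1$ almost surely does not occur as the support set, since $n\ge1$. By (F) and independence, the left-hand side of (5) is therefore
$$\binom Nk\int_{\mathcal B\cap\{m_0+m_1>0\}}\ \prod_{\delta\in B}y(\delta)^\theta(1-y(\delta))^{1-\theta}\left[\frac{m_0}{(m_0+m_1)^\theta}\right]^n dP^k(B). \tag{10}$$

For $j=1,2$ we have $(m_0+m_j)(1-m_j)-m_0=m_j(1-m_0-m_j)\ge0$. Hence
$$\frac{m_0}{(m_0+m_1)^\theta}=\Big(\frac{m_0}{m_0+m_1}\Big)^\theta m_0^{1-\theta}\le(1-m_1)^\theta\big[(1-Y)(1-m_2)\big]^{1-\theta}.$$
Insert this in (10) and apply Hölder's inequality, which is not needed if $\theta=1$. The result is at most $(1-Y)^{(1-\theta)n}A_1^\theta A_2^{1-\theta}$, where
$$A_1=\binom Nk\int_{\mathcal B}(1-m_1)^n\prod_{\delta\in B}y(\delta)\,dP^k,\qquad A_2=\binom Nk\int_{\mathcal B}(1-m_2)^n\prod_{\delta\in B}(1-y(\delta))\,dP^k.$$

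The quantity $A_1$ is the expected number of sets $I$ such that $\delta_I\in\mathcal B$, all of $I$ is marked, and no other scenario is both marked and satisfied by $x_I$. These are the reversed bases of the marked list, so $A_1=R$.

Similarly, $A_2$ is the expected number of sets $I$ such that $\delta_I\in\mathcal B$, all of $I$ is unmarked, and $x_I$ satisfies every other unmarked scenario. By (F), such a set is the support set of the unmarked list. Thus $A_2\le1$. □

### 5.2 Proof of Corollary 1 and verification of Example 1

Suppose that a list has two distinct reversed bases $I$ and $I'$. Support constraints of a convex program are active. Hence $a_i^Tx_I\ge b_i$ for every $i$ in the list, with strict inequality for $i\notin I$.

Write $-c=\sum_{i\in I'}\lambda_ia_i$ with all $\lambda_i>0$. Since $I'\not\subseteq I$,
$$-c^Tx_I=\sum_{i\in I'}\lambda_ia_i^Tx_I>\sum_{i\in I'}\lambda_ib_i=-c^Tx_{I'}.$$
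Exchanging $I$ and $I'$ gives the opposite inequality, a contradiction. Therefore $R\le1$, and (6) holds with $C=1$. □

*Verification of Example 1.* Almost surely no constraint is active at the solution of a list that excludes it, and this implies non-degeneracy.

Let $\xi^+$ be the largest $\xi^{(i)}$. The set $\{w:|w_l|\ge1/2\text{ for all }l\}$ consists of $2^{d-1}$ cubes. Take the largest $\xi^{(i)}$ in each cube, and let $\xi^-$ be the least of these values. If $1-\Phi(b_N)=1/N$, then both $\xi^+$ and $\xi^-$ equal $b_N+O_P(1/b_N)$.

With probability tending to one, $(\xi^+,0)$ is feasible, so the solution has $x_0\le\xi^+$. The cube with signs opposite to those of $v$ gives $x_0-\|v\|_1/2\ge\xi^-$. Thus $\|v\|_1\le2(\xi^+-\xi^-)$, and every active constraint has
$$\xi^{(i)}\ge x_0-\|v\|_1\ge2\xi^--\xi^+=b_N-O_P(1/b_N).$$
There are at most $d$ support constraints [5], so the first sum in (7) is $O_P(1)$. The second has mean at most $\int_0^\infty-\ln(1-e^{-z}/2)\,dz<\infty$.

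Finally, the solution is interior to $\mathcal X$ with probability tending to one. In that case $(1,0,\dots,0)$ is a nonnegative combination of the vectors $(1,w^{(i)})$, $i\in S$. Almost surely it is not in the span of fewer than $d$ such vectors, so $\delta_S\in\mathcal B$. □

### 5.3 Proof of Corollary 2

For $B\in\mathcal B$, the $j$-th coordinate of $x_B$ is that of the point of $B$ in $C_j$. Thus $B$ is a basis, and a scenario $\delta\in C_j$ is violated exactly when $\delta_j>(x_B)_j$.

In a reversed basis of the marked list, the point in $C_j$ must therefore have the strictly smallest $j$-th coordinate among the marked points of $C_j$. So there is at most one reversed basis, and there is none unless every cell contains a marked point.

Put $Y_j=\int_{C_j}y\,dP$ and $w_j=(1-Y_j)^N$. Multinomial counts are negatively associated [16], so the probability that all $d$ marked counts are positive is at most the product of the individual probabilities. This gives $R\le\prod_j(1-w_j)$.

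Also $1-Y\le\prod_j(1-Y_j)$. The right-hand side of (5) is thus at most
$$\prod_{j=1}^d w_j^{(1-\theta)(1-d/N)}(1-w_j)^\theta\le\kappa^d,$$
and (6) applies. Since $G\le\kappa^d$, the certificate lies in $[0,1]$. □

### 5.4 Proof of Theorem 2

#### 5.4.1 The Poisson limit

Put $z_j(\delta)=N(1-F_j(\delta_j))$, which is uniform on $[0,N]$ under $P$. By tail independence, we can choose $T_N\to\infty$, with $T_N\le\ln N$, so slowly that
$$N\,P\{z_j<T_N\text{ for at least two indexes }j\}\to0. \tag{11}$$
Choose $t_j$ so that $\delta_j>t_j$ is equivalent to $z_j(\delta)<T_N$. For large $N$ these thresholds are nonnegative. For $0<\theta<1$, take
$$y(\delta)=\theta e^{-z_j(\delta)}\ \text{ on }C_j,\qquad y(\delta)=0\ \text{ outside the cells}. \tag{12}$$

By (11) and the Poisson limit of multinomial counts, the $d$ point sets $\{z_j(\delta^{(i)}):\delta^{(i)}\in C_j\}$ converge jointly to independent unit-rate Poisson processes $Z_{j1}<Z_{j2}<\cdots$ on $[0,\infty)$.

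With probability tending to one, every cell is occupied and no scenario exceeds two thresholds. The support set then consists of the point with smallest $z_j$ in each cell, and $NV_P(x_N^*)\Rightarrow\sum_jZ_{j1}$. Sums of $\ln(1-y_i)$ converge jointly with the point sets, because the points with $z_j>T$ contribute $O(e^{-T})$ in expectation, uniformly in $N$.

Define
$$\Lambda(z)=\int_0^z\frac{dv}{1-\theta e^{-v}}=z+\ln\frac{1-\theta e^{-z}}{1-\theta},$$
$$H_\theta=\sum_{j=1}^d\Lambda(Z_{j1}),\qquad\ell_\theta=-d\ln(1-\theta)+\sum_{j=1}^d\sum_{i\ge1}\ln(1-\theta e^{-Z_{ji}}),$$
$$M(\theta)=\frac{-\ln(1-\theta)}\theta,\qquad K(\theta)=-\ln(1-\theta)-\mathrm{Li}_2(\theta).$$
Integration by parts and Campbell's formula give
$$\mathbb EH_\theta=d\int_0^\infty\frac{e^{-z}\,dz}{1-\theta e^{-z}}=dM(\theta),\qquad\mathbb E\ell_\theta=dK(\theta). \tag{13}$$

We also need the variances. The variable $|\ln(1-\theta e^{-Z_{j1}})|$ is at most $-\ln(1-e^{-Z_{j1}})$, which is standard exponential and has second moment $2$. Moreover, $|\ln(1-\theta v)|\le\theta|\ln(1-v)|$ on $[0,1)$ by convexity. Therefore
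$$\operatorname{Var}H_\theta\le(1+\sqrt2)^2d,\qquad\operatorname{Var}\ell_\theta\le d\theta^2\int_0^1\frac{\ln^2(1-v)}v\,dv=2\zeta(3)\,d\theta^2\le2.41\,d\theta^2. \tag{14}$$

Both $M$ and $K$ are increasing, $K'(\theta)=\theta M'(\theta)$, and $K$ maps $(0,1)$ onto $(0,\infty)$. The derivative of the ratio in (9) is $(dK(\theta)-L)/\theta^2$. Its minimizer $\theta_*$ thus lies in $(0,1)$ and satisfies
$$dK(\theta_*)=L,\qquad u^*=dM(\theta_*). \tag{15}$$

#### 5.4.2 Proof of (a)

Use Corollary 2 with (12), and set $U_N=1$ for the finitely many $N$ at which a threshold is negative. Since $\kappa\to\theta^\theta(1-\theta)^{1-\theta}$,
$$-\ln\frac G{\kappa^d}\ \Rightarrow\ \sum_{j=1}^d\Big[\theta Z_{j1}-(1-\theta)\ln\frac{1-\theta e^{-Z_{j1}}}{1-\theta}-\sum_{i\ge2}\ln(1-\theta e^{-Z_{ji}})\Big]=\theta H_\theta-\ell_\theta.$$
It follows that
$$NU_N\Rightarrow H_\theta+\frac{L-\ell_\theta}\theta.$$
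Take $\theta=\theta_*$. The mean of the limit is $u^*$ by (13) and (15). By (14), its standard deviation is at most $(1+\sqrt2+\sqrt{2.41})\sqrt d<4\sqrt d$. □

#### 5.4.3 Proof of (b)

For $\theta\in(0,1)$ and $y$ as in (12), define $Q=Q_N\in\mathcal P$ by
$$\frac{dQ}{dP}=\frac1{\omega_N(1-y)},\qquad\omega_N=1+\int\frac y{1-y}\,dP.$$
By (11),
$$N(\omega_N-1)\to d\int_0^\infty\frac{\theta e^{-z}}{1-\theta e^{-z}}\,dz=-d\ln(1-\theta).$$
Consequently, when the sample is drawn from $P$,
$$\ln\frac{dP^N}{dQ^N}\Rightarrow\ell_\theta,\qquad NV_Q(x_N^*)\Rightarrow H_\theta. \tag{16}$$
For the second limit, integrate $dQ/dP$ over the part of each $C_j$ where $z_j$ is below its sample minimum. The scenarios exceeding two thresholds are negligible by (11).

The event $\{U_N<V_Q(x_N^*)\}$ has $Q^N$-probability at most $e^{-L}$. For any $s>0$, its $P^N$-probability is therefore at most
$$P^N\Big\{\ln\frac{dP^N}{dQ^N}\ge L-s\Big\}+e^{-s}.$$
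Together with (16), this gives, for every $u$,
$$\limsup_NP^N\{NU_N<u\}\le\Pr\{H_\theta\le u\}+\Pr\{\ell_\theta\ge L-s\}+e^{-s}. \tag{17}$$

The claim is trivial for $r\le10$. Let $\rho=r/2>5$ and $u=u^*-2\rho\sqrt d$.

*Case 1: $u^*-\rho\sqrt d\ge dM(1/(2\sqrt d))$.* Choose $\theta\in[1/(2\sqrt d),\theta_*)$ with $dM(\theta)=u^*-\rho\sqrt d$. Then
$$L-dK(\theta)=d\int_\theta^{\theta_*}vM'(v)\,dv\ge\theta\rho\sqrt d.$$
Take $s=\theta\rho\sqrt d/2$, which is at least $\rho/4$. By (13), (14) and Chebyshev's inequality, the right-hand side of (17) is at most
$$\frac6{\rho^2}+\frac{10}{\rho^2}+e^{-\rho/4}\le\frac{25}{\rho^2}=\frac{100}{r^2}.$$

*Case 2: the opposite inequality holds.* Since $M(\theta)\le1+\theta$ for $\theta\le1/2$, we have $u<d-(\rho-\frac12)\sqrt d$. If $NU_N<u$, then either $U_N<V_P(x_N^*)$ or $NV_P(x_N^*)<u$. The Gamma$(d)$ law has mean and variance $d$, so the limit superior is at most
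$$\beta+(\rho-\tfrac12)^{-2}\le\beta+100/r^2.\qquad\square$$

#### 5.4.4 Proof of (c)

*Construction.* To any distribution functions $F_1,\dots,F_d$, associate the parameter $\eta=(\mu_j,\sigma_j)_{j\le d}$ given by the generalized inverses
$$\mu_j=F_j^{-1}(1/2),\qquad\sigma_j=F_j^{-1}(\Phi(1))-\mu_j.$$
Let $U_{N,\eta}$ be the certificate of Corollary 2 built from (12) with the marginals $\mathcal N(\mu_j,\sigma_j^2)$, with $T_N=\ln N$ and $\theta=\theta_*$, at level $\beta_N=\beta-2d\exp(-2N^{1/3})$. Set $U_{N,\eta}=1$ if $\beta_N\le0$, if some $\sigma_j=0$, or if a threshold is negative.

Let $\mathcal E$ be the set of parameters of all $d$-tuples of distribution functions within uniform distance $N^{-1/3}$ of the empirical marginals. Define
$$U_N=\sup_{\eta\in\mathcal E}U_{N,\eta}.$$

*Validity.* Assume $\beta_N>0$, since otherwise $U_N=1$. Any $P\in\mathcal P$, Gaussian or not, has a deterministic parameter $\eta(P)$, and $U_{N,\eta(P)}$ is a $\beta_N$-certificate. The inequality $\Pr\{\|\hat F-F\|_\infty>v\}\le2e^{-2Nv^2}$ of [17] shows that $\eta(P)\notin\mathcal E$ with probability at most $\beta-\beta_N$. Hence $U_N$ is a $\beta$-certificate.

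*Size.* Let $P$ be a nonsingular Gaussian distribution. Two standardized coordinates with correlation $\varrho\in(-1,1)$ both exceed $v>0$ with probability at most $\exp(-v^2/(1+\varrho))$, as one sees by considering their sum. So $P$ is tail-independent, and (11) holds even with $2\ln N$ in place of $T_N$.

With probability tending to one, the following all hold:

- every $\eta\in\mathcal E$ is within $O(N^{-1/3})$ of $\eta(P)$;
- all standardized sample coordinates have modulus at most $2\sqrt{\ln N}$;
- only $O(\ln N)$ scenarios have some $z_j<2\ln N$, and none has two such coordinates;
- for each $j$, some scenario has $z_j<\frac12\ln N$.

The derivative of $\ln(1-\Phi(v))$ has modulus at most $1+|v|$. Replacing $\eta(P)$ by any $\eta\in\mathcal E$ thus multiplies each $z_j(\delta^{(i)})$ by $1+O(N^{-1/3}\ln N)$.

The terms of $\ln G$ are Lipschitz in $z_j$ within a cell, because $\theta_*<1$. The scenarios with some $z_j<\frac12\ln N$ therefore change $\ln G$ by $O(N^{-1/3}\ln^3N)$ in total. The others contribute $O(N^{-1/2}\ln N)$ under either parameter.

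Hence $N(U_N-U_{N,\eta(P)})\to0$ in probability. Since $\beta_N\to\beta$, the argument of Sect. 5.4.2 completes the proof. □

## 6 A lower limit for generic problems

We now consider an arbitrary problem and a distribution $P\in\mathcal P$. Convexity and finite dimension play no role in Theorem 3 below. Define
$$p(\delta)=P^N\{x_N^*\notin\mathcal X_\delta\},\qquad\bar p=\int p\,dP=\mathbb EV_P(x_N^*),\qquad\sigma^2=\int(p-\bar p)^2dP.$$

**Definition 4** (*Overlap*) For $\sigma>0$, the overlap is $q=\sigma^2/(\bar p(1-\bar p))\in(0,1]$.

If (1) is solved on two independent samples, $q$ is the correlation between the events that the two solutions violate the same new constraint. Also put
$$D=\frac1{\sigma^2}\int_{\{x_N^*\notin\mathcal X_\delta\}}(p-\bar p)\,dP.$$

**Theorem 3** *We have $\mathbb ED=1$ and $\mathbb E|D-1|\le2(1-q)/q$. Fix $\beta$, and consider any sequence of problems, sample sizes, distributions $P\in\mathcal P$ and $\beta$-certificates $U$ along which $N\sigma^2\to\infty$. For every $t>0$,*
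$$\limsup P^N\Big\{U-V_P(x_N^*)<t\,D\sqrt{q\,\bar p(1-\bar p)/N}\Big\}\le\Phi\big(t+\Phi^{-1}(\beta)\big).$$

*Proof* See Sect. 7.1. □

The scale in this bound is $\sqrt q$ times the binomial standard error. For program (3) under a tail-independent distribution, $p$ is asymptotically $e^{-z_j}$ on $C_j$. So $q$ tends to $\int_0^\infty e^{-2z}dz=1/2$, in agreement with the factor $\sqrt2$ of Sect. 4.2. The hyper-sphere example of [7] behaves differently.

**Theorem 4** *Consider the smallest ball containing $N$ points of $\mathbb R^n$, with $P$ standard Gaussian. Let $n\to\infty$ with $n+1<N\le n^A$, where $A$ and $\beta$ are fixed, and put $k=N\bar p$. Then $q\to1$, $k\to\infty$ and $k/N\to0$. Every sequence of $\beta$-certificates satisfies, for all $t>0$,*
$$\limsup P^N\big\{U-V_P(x_N^*)<t\sqrt k/N\big\}\le\Phi\big(t+\Phi^{-1}(\beta)\big). \tag{18}$$

*Proof* See Sect. 7.2. □

Here $k$ is asymptotic to the expected number of support constraints among $N+1$ scenarios. By the normal approximation to the Beta law, (18) holds with equality for the bound $\bar\epsilon(\lceil k\rceil)$ on a problem that always has $\lceil k\rceil$ support constraints. In particular, for $\beta<1/2$, no certificate for the ball reduces the median gap $U-V_P(x_N^*)$ by a constant factor relative to the limit (2).

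## 7 Proofs of the results in Sect. 6

### 7.1 Proof of Theorem 3

Fubini's theorem gives $\mathbb ED=1$. Since $|p-\bar p|\le1$,
$$\sigma^2\,\mathbb E|D-1|\le\int\mathbb E\big|\mathbf 1\{x_N^*\notin\mathcal X_\delta\}-p(\delta)\big|\,dP=2\int p(1-p)\,dP=2\big(\bar p(1-\bar p)-\sigma^2\big).$$
This is the stated bound on $\mathbb E|D-1|$.

Let $h=t(p-\bar p)/(\sigma\sqrt N)$. Then $\int h\,dP=0$, $N\int h^2dP=t^2$ and $\sup|h|\to0$. Eventually $Q=(1+h)P$ is a probability in $\mathcal P$, and
$$V_Q(x_N^*)=V_P(x_N^*)+tD\sigma/\sqrt N.$$
The event in the theorem is thus $\{U<V_Q(x_N^*)\}$, which has $Q^N$-probability at most $\beta$.

By Taylor expansion and Lindeberg's theorem, $\ln(dP^N/dQ^N)=-\sum_i\ln(1+h(\delta^{(i)}))$ converges to $\mathcal N(t^2/2,t^2)$ under $P^N$ and to $\mathcal N(-t^2/2,t^2)$ under $Q^N$. The Neyman–Pearson lemma then bounds the limiting $P^N$-probability of the event by $\Phi(t+\Phi^{-1}(\beta))$. □

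### 7.2 Proof of Theorem 4

Almost surely no point lies on the boundary of a ball determined by other points, so $P\in\mathcal P$. We show that the exterior of the computed ball is close to a deterministic set. An event is called *overwhelming* if its complement has probability $O(n^{-C})$ for every $C$.

*Step 1: the norms.* Let $\xi=\|\delta\|^2$ and $\xi_i=\|\delta^{(i)}\|^2$. Define $\tau=n+h\sqrt{2n}$ by
$$N\,\mathbb E(\xi-\tau)_+=2n,$$
and put $w=\sqrt{2n}/h$ and $\nu=P\{\xi>\tau\}$.

Cramér's theorem [19, Chap. VIII] gives $P\{\xi>n+v\sqrt{2n}\}\sim1-\Phi(v)$ uniformly for $0\le v\le n^{1/7}$. Larger $v$ are negligible by Chernoff's bound. Hence $h\asymp\sqrt{\ln n}$ and, for each fixed real $v$,
$$P\{\xi>\tau+vw\}\sim\nu e^{-v},\qquad\mathbb E(\xi-\tau-vw)_+\sim\nu we^{-v}. \tag{19}$$
In particular $k_0:=N\nu\sim2n/w\asymp\sqrt{n\ln n}$, and $\nu\to0$.

Fix $\eta\in(0,1/2)$ and let $I=\{i:\xi_i>\tau-w\}$. With overwhelming probability, $k_0\le|I|\le3k_0$ and $n\le\xi_i\le n+\sqrt n\ln n$ for $i\in I$. Bernstein's inequality, applied to the summands truncated at $\sqrt n\ln n$, also gives with overwhelming probability
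$$\sum_{i\in I}(\xi_i-\tau-vw)_+=2n(e^{-v}+o(1)),\qquad v=\pm\eta. \tag{20}$$

*Step 2: the ball around the points in $I$.* Let $\Gamma$ be the Gram matrix of these points. Given all the norms, their directions are independent and uniform. By [20, Theorem 5.58], the singular values of the matrix of directions are $1+O(\sqrt{k_0/n})$, except with probability exponentially small in $k_0$. Thus, with overwhelming probability,
$$\|\Gamma-n\,\mathrm{Id}\|=O(\sqrt{nk_0})=o(n).$$

The smallest ball around these points has center $z=\sum_{i\in I}\lambda_i\delta^{(i)}$, where $\lambda$ maximizes $\sum_i\lambda_i\xi_i-\lambda^T\Gamma\lambda$ over the simplex. Comparison with uniform weights gives
$$\|z\|^2=\lambda^T\Gamma\lambda\le\sqrt n\ln n+\frac{2n}{k_0}\le2\sqrt n\ln n,\qquad\|\lambda\|^2\le\frac{4\ln n}{\sqrt n}.$$

Write this ball as $\{\delta:\|\delta\|^2-2z^T\delta\le\rho\}$, and let $e=2(\Gamma-n\,\mathrm{Id})\lambda$. Feasibility and complementary slackness give
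$$2n\lambda_i=(\xi_i-\rho-e_i)_+,\qquad i\in I.$$
Moreover $\|e\|_1\le\sqrt{|I|}\,\|e\|=O(n^{3/4}\ln n)$. Summing over $I$ yields $\sum_{i\in I}(\xi_i-\rho)_+=2n+o(n)$. By (20) and monotonicity, $|\rho-\tau|\le\eta w$.

*Step 3: the other points.* Given the norms, the directions of the points outside $I$ are independent of $z$. With overwhelming probability, all these points satisfy $|z^T\delta^{(i)}|\le\|z\|\ln n=o(w)$. They have $\xi_i\le\tau-w$, so they lie in the ball of Step 2. That ball is therefore the solution for the full sample.

*Step 4: conclusion.* Let $E=\{\delta:\|\delta\|^2>\tau\}$. On the above events, the symmetric difference between $E$ and the exterior of the ball is contained in
$$\{|\xi-\tau|\le2\eta w\}\cup\{|z^T\delta|>\|z\|\ln n\}.$$
By (19), this set has probability at most $\nu(e^{2\eta}-e^{-2\eta}+o(1))$. The exceptional samples have probability $o(\nu)$, since $\nu\ge n^{-A}$ eventually.

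As $\eta$ is arbitrary, $\int|p-\mathbf 1_E|\,dP=o(\nu)$. It follows that $\bar p\sim\nu$ and $\sigma^2\sim\nu$. Hence $q\to1$, $N\sigma^2\sim k\sim k_0\to\infty$ and $k/N\to0$. By Theorem 3, $D\to1$ in probability. Applying that theorem with $t'>t$ and letting $t'\downarrow t$ proves (18). □

## 8 Overview and final comments

The limit (2) applies to bounds based on the number of support constraints, as stated in [7], but it does not apply to all distribution-free bounds. For the coordinatewise maximum under tail independence, it is replaced for large $N$ by (9). For the high-dimensional Gaussian ball, the gap it leaves above the true violation cannot be reduced to first order by any use of the sample.

The certificates are valid at every sample size $N>d$, whereas the statements on their size are asymptotic. The certificate of Corollary 2 is informative only when the $d$ maxima come from $d$ different scenarios, which for independent coordinates requires $N$ of order at least $d^2$. A poor forecast $y$ can also make it loose. One can guard against both effects by splitting $\beta$ and taking the minimum with the bound of [7].

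The factor $\sqrt2$ has been established for $1\ll L\ll d$. For fixed $\beta$, the error term in Theorem 2 has the same order as the margin, and the exact constant is not determined here. It also remains open which other problems attain the bound of Theorem 3. The planar convex hull of [7, Example 1] is a natural next case.

## References

1. Angelopoulos, A.N., Bates, S., Fannjiang, C., Jordan, M.I., Zrnic, T.: Prediction-powered inference. Science **382**, 669–674 (2023)
2. Berger, R.L., Boos, D.D.: P values maximized over a confidence set for the nuisance parameter. J. Am. Stat. Assoc. **89**, 1012–1016 (1994)
3. Calafiore, G.C.: Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355 (2026)
4. Calafiore, G.C.: Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351 (2026)
5. Calafiore, G.C., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. **102**, 25–46 (2005)
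6. Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. **19**, 1211–1230 (2008)
7. Campi, M.C., Garatti, S.: Wait-and-judge scenario optimization. Math. Program. **167**, 155–189 (2018)
8. Campi, M.C., Garatti, S.: Compression, generalization and learning. J. Mach. Learn. Res. **24** (2023). arXiv:2301.12767
9. Clarkson, K.L.: A bound on local minima of arrangements that generalizes the upper bound theorem. Discrete Comput. Geom. **10**, 427–433 (1993)
10. Feldman, V., Kale, S., Raman, V., Talwar, K., Tewari, A.: A unified framework for probability estimation of data-dependent events. arXiv:2610.41244 (2026)
11. Floyd, S., Warmuth, M.: Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Mach. Learn. **21**, 269–304 (1995)
12. Garatti, S., Campi, M.C.: Risk and complexity in scenario optimization. Math. Program. **191**, 243–279 (2022)
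13. Garatti, S., Campi, M.C.: Non-convex scenario optimization. Math. Program. (2024). doi:10.1007/s10107-024-02074-3
14. Garatti, S., Campi, M.C.: Learning by compression: risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442 (2026)
15. Grünwald, P., de Heide, R., Koolen, W.: Safe testing. J. R. Stat. Soc. Ser. B **86**, 1091–1128 (2024)
16. Joag-Dev, K., Proschan, F.: Negative association of random variables with applications. Ann. Stat. **11**, 286–295 (1983)
17. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18**, 1269–1283 (1990)
18. Paccagnan, D., Tirlea, M.: Preferent compression bounds are tight. arXiv:2609.36030 (2026)
19. Petrov, V.V.: Sums of Independent Random Variables. Springer, Berlin (1975)
20. Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. In: Eldar, Y.C., Kutyniok, G. (eds.) Compressed Sensing: Theory and Applications, pp. 210–268. Cambridge University Press, Cambridge (2012)
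21. Wald, A.: An extension of Wilks' method for setting tolerance limits. Ann. Math. Stat. **14**, 45–55 (1943)
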